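\documentclass[10pt,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mcH}{\mathcal{H}}
\newcommand{\braket}[2]{\langle #1 \,|\, #2 \rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\boxedtext}[1]{\begin{center}\fbox{\parbox{0.93\linewidth}{#1}}\end{center}}

\title{\LARGE Direct Eigenfunction Extraction from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing a sum of $d$ Rayleigh quotients over orthonormal functions
identifies only the top-$d$ \emph{eigenspace} of an operator $T$.
\citet{varici2025} showed that if orthogonality is instead measured through
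$T$, the optimizers are the individual \emph{eigenfunctions}, up to sign and
permutation. Their proof is a long analysis of a KKT system. In this work, we
prove the same theorem in about half a page, from one inequality: the gap
between the objective and the sum of the top-$d$ eigenvalues dominates a
weighted sum of squared eigenfunction residuals. Beyond the spectral theorem,
the argument uses only the Pythagorean identity and the expansion of one
square. It yields existence, the optimal value, and identifiability together,
in finite or infinite dimension, and it allows $T$ to have a null space.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many self-supervised objectives learn the leading eigenspace of a kernel
operator~\citep{haochen2021}. To rank the learned features by importance, one
needs the eigenfunctions themselves. Neural methods usually obtain them by
building an order into training, through masked gradients, sequential
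constraints, or nested losses~\citep{pfau2019,deng2022,ryu2024}.

\citet{varici2025} organized these techniques into a general framework, and
proved that no such order is needed. Their Theorem~8 states that a fully
symmetric Rayleigh quotient objective already identifies the top
eigenfunctions. We take this to be the main theorem of their paper: its other
guarantees have short proofs or rest on classical variational principles,
whereas this one takes several pages. The proof introduces a multiplier for
each constraint, groups equal multipliers into blocks, determines the spectrum
of each block, and applies the arithmetic--harmonic mean inequality. For
matrices, the result also follows from earlier work of
\citet{chavent2017,chavent2024}, who compare the objective with a generalized
Rayleigh quotient and then invoke the maximum principle for that quotient.

We give a direct proof that needs no multipliers, Gram matrix inverses, or
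auxiliary variational principle. The idea is to bound a quantity slightly
\emph{larger} than the objective. This quantity is a combination of the
eigenvalues with weights in $[0,1]$, which makes it easy to bound, and its
excess over the objective vanishes only at eigenfunctions. The ingredients are
classical, and Appendix~\ref{app:related} traces each of them. Our contribution
is to combine them into a short and complete proof of the theorem.

\section{Problem Setting}\label{sec:problem}

\paragraph{Notation.} Throughout, $\mcH$ is a real separable Hilbert space
with inner product $\braket{\cdot}{\cdot}$, we fix $d \le \dim \mcH$, and
$[d] = \{1,\dots,d\}$. We write $\ketbra{\phi}{\phi}$ for the operator
$h \mapsto \braket{\phi}{h}\,\phi$.

\subsection{Spectral Decomposition}

Let $T : \mcH \to \mcH$ be compact, self-adjoint, and positive semidefinite.
The spectral theorem gives
\begin{equation}\label{eq:evd}
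  T = \sum_{k \ge 1} \lambda_k \ketbra{\phi^*_k}{\phi^*_k} \ , \qquad
  \lambda_1 \ge \lambda_2 \ge \dots \ge 0 \ ,
\end{equation}
for a finite or countable orthonormal family $(\phi^*_k)$. We take this family
to have at least $d$ members, adding null vectors of $T$ if necessary. An
eigenvalue is \emph{simple} if its eigenspace is one-dimensional. The proof of
\citet[Appendix~E.2]{varici2025} assumes that all eigenvalues are positive and
simple, which is a special case of what follows.

\subsection{Rayleigh Quotient Objective}

We call $\Phi = (\phi_1,\dots,\phi_d) \in \mcH^d$ \textbf{feasible} if
\begin{equation}\label{eq:constraints}
  \braket{\phi_i}{\phi_i} = 1 \;\; \forall i \ , \qquad
  \braket{\phi_i}{T\phi_j} = 0 \;\; \forall i \ne j \ .
\end{equation}
Feasible functions need not be orthogonal in $\mcH$. Denote their Rayleigh
quotients and the sum of these by
\begin{equation}
  \mu_i := \braket{\phi_i}{T\phi_i} \ , \qquad
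  R(\Phi) := \sum_{i=1}^d \mu_i \ .
\end{equation}

\boxedtext{\textbf{Objective.} Determine all maximizers of $R$ (equivalently,
all minimizers of $-R$) subject to \eqref{eq:constraints}.}

\section{Direct Eigenfunction Extraction}\label{sec:main}

This section states the theorem and gives its entire proof.

\begin{theorem}[cf.\ Theorem~8 of \citealp{varici2025}]\label{thm:main}
  Let $T$ be as in \eqref{eq:evd}, with $\lambda_1,\dots,\lambda_d$ simple.
  The maximum of $R$ over feasible $\Phi$ exists and equals
  $\lambda_1 + \dots + \lambda_d$. It is attained exactly when
  $\phi_i = \pm\phi^*_{\sigma(i)}$ for all $i \in [d]$, for some permutation
  $\sigma$ of $[d]$.
\end{theorem}

\subsection{Residual Inequality}

\begin{lemma}\label{lm:residual}
  Let $T$ be as in \eqref{eq:evd}, let $\Phi$ be feasible, and let
  $I := \{i \in [d] : \mu_i > 0\}$. Then
  \begin{equation}\label{eq:residual}
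    R(\Phi) + \sum_{i \in I} \frac{\norm{T\phi_i - \mu_i\phi_i}^2}{\mu_i}
    \;\le\; \sum_{k=1}^d \lambda_k \ .
  \end{equation}
\end{lemma}

\begin{proof}
  Put $\alpha_{ik} := \braket{\phi^*_k}{\phi_i}$, so that
  $\mu_i = \sum_k \lambda_k \alpha_{ik}^2$ and
  $\norm{T\phi_i}^2 = \sum_k \lambda_k^2 \alpha_{ik}^2$. Since
  $T\phi_i - \mu_i\phi_i$ is orthogonal to the unit vector $\phi_i$, the
  left-hand side of \eqref{eq:residual} equals
  \begin{equation}\label{eq:weights}
    \sum_{i \in I} \frac{\norm{T\phi_i}^2}{\mu_i} = \sum_k \lambda_k c_k \ ,
    \qquad \text{where} \quad
    c_k := \sum_{i \in I} \frac{\lambda_k \alpha_{ik}^2}{\mu_i} \ .
  \end{equation}
  The weights $c_k$ are nonnegative and sum to $|I| \le d$. They are also at
  most $1$. Indeed, $c_k = 0$ if $\lambda_k = 0$. Otherwise, take
  $v := \phi^*_k - \sum_{i \in I} (\lambda_k\alpha_{ik}/\mu_i)\,\phi_i$ and
  expand using \eqref{eq:constraints}:
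  \begin{equation}\label{eq:bessel}
    0 \le \braket{v}{Tv} = \lambda_k - 2\lambda_k c_k + \lambda_k c_k
    = \lambda_k (1 - c_k) \ .
  \end{equation}
  Since $\lambda_k - \lambda_d$ is nonnegative for $k \le d$ and nonpositive
  for $k > d$, we conclude that
  \begin{equation}\label{eq:threshold}
    \sum_k \lambda_k c_k
    = |I|\,\lambda_d + \sum_k (\lambda_k - \lambda_d)\, c_k
    \le d\,\lambda_d + \sum_{k=1}^d (\lambda_k - \lambda_d)
    = \sum_{k=1}^d \lambda_k \ ,
  \end{equation}
  as claimed.
\end{proof}

\subsection{From Residuals to Eigenfunctions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Every signed permutation of $(\phi^*_1,\dots,\phi^*_d)$ is feasible and has
  value $\sum_{k=1}^d \lambda_k$, which is the maximum by
  Lemma~\ref{lm:residual}.

  Conversely, let $\Phi$ be a maximizer, relabeled so that
  $\mu_1 \ge \dots \ge \mu_d$. Then $T\phi_i = \mu_i\phi_i$ for every $i$.
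  This follows from \eqref{eq:residual} if $\mu_i > 0$, and from
  $\sum_k \lambda_k\alpha_{ik}^2 = 0$ if $\mu_i = 0$. By
  \eqref{eq:constraints}, the eigenfunctions $\phi_i$ with $\mu_i > 0$ are
  orthonormal, so counting eigenvalues with multiplicity gives
  $\mu_i \le \lambda_i$ for all $i$. The two sequences have the same sum over
  $[d]$, so $\mu_i = \lambda_i$. As $\lambda_i$ is simple,
  $\phi_i = \pm\phi^*_i$.
\end{proof}

\begin{remark}[Why the constraint helps]
  Fan's maximum principle~\citep{fan1949} bounds $R$ by
  $\sum_{k=1}^d \lambda_k$ on \emph{orthonormal} families. Its textbook proof
  is \eqref{eq:threshold} with the weights $\sum_i \alpha_{ik}^2$, for which
  $\sum_k \lambda_k c_k$ is exactly $R$. Under \eqref{eq:constraints}, the
  natural weights are those in \eqref{eq:weights}, and the same sum becomes
  $R$ \emph{plus the residuals}. This extra term identifies the individual
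  eigenfunctions. Conversely, the bound in Theorem~\ref{thm:main} implies
  Fan's bound for $T$: rotating an orthonormal family to diagonalize the
  matrix $(\braket{\phi_i}{T\phi_j})_{ij}$ makes it feasible and preserves
  $R$. Any proof of the theorem therefore yields Fan's bound, and ours adds
  only a few lines to the usual proof of that bound.
\end{remark}

\section{Extensions}\label{sec:extensions}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{Repeated Eigenvalues.} Simplicity was used only in the last
sentence of the proof. Without it, the maximizers are exactly the orthonormal
families of eigenfunctions with eigenvalues $\lambda_1,\dots,\lambda_d$, in any
order.

\paragraph{Approximate Maximizers.} If $\Phi$ is feasible and $R(\Phi)$ is
within $\varepsilon$ of the maximum, then \eqref{eq:residual} and
$\mu_i \le \lambda_1$ give
$\sum_{i=1}^d \norm{T\phi_i - \mu_i\phi_i}^2 \le \lambda_1 \varepsilon$.
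This bound requires no spectral gap.

\paragraph{Indefinite Operators.} \citet{varici2025} introduce their objective
for self-adjoint $T$ and specify positive definiteness in the proof. Some
positivity assumption is necessary.

\begin{example}
  Let $T = \mathrm{diag}(1,-3)$ and $d = 2$. The pair
  $\phi_1 = \phi_2 = (\sqrt{3}/2,\, 1/2)$ is feasible and has $R = 0$, while
  the two eigenvectors have $R = -2$.
\end{example}

It suffices, however, that the eigenvalues being extracted are positive.

\begin{proposition}[Proof in Appendix~\ref{app:indefinite}]\label{prop:indefinite}
  The conclusion of Theorem~\ref{thm:main} holds for every compact
  self-adjoint $T$ whose $d$ largest eigenvalues are simple and positive.
\end{proposition}

\section{Conclusion and Future Work}

Direct eigenfunction extraction follows from the single inequality
\eqref{eq:residual}, which also controls approximate maximizers. The
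inequality assumes that the constraints hold exactly. Since neural
implementations replace constraints by penalties, a useful next step would be
a version of \eqref{eq:residual} for nearly feasible encoders.

\appendix

\section{Additional Discussion on Related Work}\label{app:related}

\paragraph{Neural Eigenfunction Extraction.} \citet{deng2022} imposed the
constraints \eqref{eq:constraints} sequentially, with each function
constrained only by its predecessors. The joint statement for compact
operators is due to \citet{varici2025}. Their argument studies the first-order
conditions at an optimizer, so it presupposes that an optimizer and its
multipliers exist. Lemma~\ref{lm:residual} holds at every feasible point, so
these questions do not arise here.

\paragraph{Principal Components with Non-orthogonal Loadings.} The closest
earlier result we know is the subspace variance lemma of \citet{chavent2017};
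see also \citet[Lemma~3.1]{chavent2024}. For a matrix $A$ and unit-norm
loadings $Z$ such that $Y = AZ$ has $d$ nonzero orthogonal columns, it gives
\begin{equation}
  \norm{Y}_{\rm F}^2 \le \mathrm{tr}\big(Y^\top Y (Z^\top Z)^{-1}\big)
  \le \sum_{k=1}^d \lambda_k(A^\top A) \ ,
\end{equation}
together with the equality case of each inequality. With $T = A^\top A$, this
contains the positive definite matrix case of Theorem~\ref{thm:main}.
Section~\ref{sec:main} bypasses the intermediate trace and needs no separate
analysis of equality, because the residuals appear in the bound itself. We do
use their intermediate trace for the extension in
Appendix~\ref{app:indefinite}.

\paragraph{Sources of the Ingredients.} When $T$ is a covariance matrix, the
ratio $\norm{T\phi}^2/\braket{\phi}{T\phi}$ in \eqref{eq:weights} is the
variance explained by regression on the component with loading $\phi$. The
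fact that principal components maximize the total explained variance is
classical~\citep[see][]{rao1964}, and for matrices Lemma~\ref{lm:residual} can
be read as a residual form of this fact. \citet[Sections~2.1
and~2.5]{merola2016} observes, using the Cauchy--Schwarz inequality, that the
ratio reduces to the component's own variance only for eigenvectors. Finally,
\eqref{eq:bessel} is Bessel's inequality for the form
$\braket{\cdot}{T\,\cdot}$, and \eqref{eq:threshold} is the standard weight
comparison behind the principle of \citet{fan1949}.

\section{Proof of Proposition~\ref{prop:indefinite}}\label{app:indefinite}

\paragraph{Proposition~\ref{prop:indefinite}.}
{\it The conclusion of Theorem~\ref{thm:main} holds for every compact
self-adjoint $T$ whose $d$ largest eigenvalues are simple and positive.}

\begin{proof}
  Extend $\phi^*_1,\dots,\phi^*_d$ to an orthonormal eigenbasis $(\phi^*_k)$,
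  so that $\lambda_k < \lambda_d$ for $k > d$. Given a feasible $\Phi$, let
  $I := \{i : \mu_i > 0\}$, and let $P$ be the orthogonal projection onto
  $V := \mathrm{span}\{\phi_i : i \in I\}$. By \eqref{eq:constraints},
  $\braket{PT\phi_i/\mu_i}{\phi_j} = \delta_{ij}$ for $i,j \in I$. Hence
  $(\phi_i)_{i \in I}$ is a basis of $V$ with dual basis
  $(PT\phi_i/\mu_i)_{i \in I}$. Computing the trace of $PT : V \to V$ in this
  basis, and then in an orthonormal basis of $V$, gives
  \begin{equation}
    \sum_{i \in I} \Big( \mu_i + \frac{\norm{PT\phi_i - \mu_i\phi_i}^2}{\mu_i} \Big)
    = \sum_{i \in I} \frac{\norm{PT\phi_i}^2}{\mu_i}
    = \sum_k \lambda_k c_k \ , \qquad c_k := \norm{P\phi^*_k}^2 \ .
  \end{equation}
  These weights lie in $[0,1]$ and sum to $\dim V = |I|$, so
  \eqref{eq:threshold} applies unchanged. Therefore
  $R(\Phi) \le \sum_{i \in I} \mu_i \le \sum_{k=1}^d \lambda_k$, and signed
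  permutations of the top-$d$ eigenfunctions attain this value.

  Suppose that $\Phi$ attains it. Then $PT\phi_i = \mu_i\phi_i$ for
  $i \in I$, and \eqref{eq:threshold} is an equality. The latter forces
  $|I| = d$, since $\lambda_d > 0$, and $c_k = 0$ for $k > d$, since
  $\lambda_k < \lambda_d$. Thus
  $V = \mathrm{span}\{\phi^*_1,\dots,\phi^*_d\}$. This space is invariant
  under $T$, so $T\phi_i = PT\phi_i = \mu_i\phi_i$. The $\phi_i$ therefore
  form a basis of $V$ consisting of unit eigenfunctions. Since
  $\lambda_1,\dots,\lambda_d$ are simple, they are a signed permutation of
  $\phi^*_1,\dots,\phi^*_d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chavent and Chavent(2017)]{chavent2017}
M.~Chavent and G.~Chavent.
Optimal projected variance group-sparse block PCA.
arXiv:1705.00461, 2017 (revised version).

\bibitem[Chavent and Chavent(2024)]{chavent2024}
M.~Chavent and G.~Chavent.
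From explained variance of correlated components to PCA without orthogonality
constraints. arXiv:2402.04692, 2024.

\bibitem[Deng et~al.(2022)]{deng2022}
Z.~Deng, J.~Shi, and J.~Zhu.
NeuralEF: Deconstructing kernels by deep neural networks.
In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Fan(1949)]{fan1949}
K.~Fan.
On a theorem of Weyl concerning eigenvalues of linear transformations I.
\emph{Proceedings of the National Academy of Sciences}, 35:652--655, 1949.

\bibitem[HaoChen et~al.(2021)]{haochen2021}
J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma.
Provable guarantees for self-supervised deep learning with spectral
contrastive loss.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Merola(2016)]{merola2016}
G.~M. Merola.
Projection sparse principal component analysis: An efficient least squares
method. arXiv:1612.00939, 2016.

\bibitem[Pfau et~al.(2019)]{pfau2019}
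D.~Pfau, S.~Petersen, A.~Agarwal, D.~G.~T. Barrett, and K.~L. Stachenfeld.
Spectral inference networks: Unifying deep and spectral learning.
In \emph{International Conference on Learning Representations}, 2019.

\bibitem[Rao(1964)]{rao1964}
C.~R. Rao.
The use and interpretation of principal component analysis in applied
research. \emph{Sankhy\=a, Series A}, 26:329--358, 1964.

\bibitem[Ryu et~al.(2024)]{ryu2024}
J.~J. Ryu, X.~Xu, H.~S.~M. Erol, Y.~Bu, L.~Zheng, and G.~W. Wornell.
Operator SVD with neural networks via nested low-rank approximation.
In \emph{International Conference on Machine Learning}, 2024.

\bibitem[Var{\i}c{\i} et~al.(2025)]{varici2025}
B.~Var{\i}c{\i}, C.-P. Tsai, R.~Ray, N.~M. Boffi, and P.~Ravikumar.
Eigenfunction extraction for ordered representation learning.
arXiv:2510.24672, 2025.

\end{thebibliography}

\end{document}
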